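\documentclass[11pt,a4paper]{article}

\usepackage[margin=3cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\Eff}{\mathcal{S}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\barren}{barren}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}

\title{A short proof of the marginal log-linear parametrization\\ of mixed graph models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Evans and Richardson showed that the discrete Markov model of an acyclic directed mixed graph is parametrized by a collection of marginal log-linear parameters, which they call ingenuous. We give a short, self-contained proof. Each interaction is computed in the smallest ancestral margin that contains it. An orthogonality argument shows that these interactions are coordinates on the saturated model, and one step of proportional fitting shows that the Markov model is obtained by setting some of them to zero. The same lemmas yield the description of the model through a completion of the graph, and the criterion for variation independence, for all finite state spaces.
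\end{abstract}

\section{Introduction}

A conditional independence model for a contingency table is easiest to use when it is the set on which some coordinates of a smooth parametrization vanish. Its smoothness, its dimension and a non-redundant list of its constraints can then be read off. The marginal log-linear (MLL) parameters of \citet{br02} supply such coordinates for many graphical models \citep{lupparelli09,forcina10,rudas10}.

\citet{er13} treated acyclic directed mixed graphs (ADMGs), which describe the conditional independences that remain when some variables of a directed acyclic graph are hidden. Figure~\ref{fig:run} shows their running example. They attach to each ADMG a collection of MLL parameters, called \emph{ingenuous}, and prove three results.
\begin{enumerate}
\item[(I)] The ingenuous parameters parametrize exactly the positive distributions that obey the global Markov property.
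\item[(II)] The model is cut out by zero constraints on the ingenuous parameters of any head-preserving completion of the graph.
\item[(III)] The parameters are variation independent if and only if every head has at most two vertices.
\end{enumerate}
These are Theorems 4.5, 4.7 and 5.5 in the arXiv version of their paper. Our main purpose is a simpler proof of (I), including smoothness. The lemmas used for it also give (II) and (III).

\begin{figure}[ht]
\centering
\begin{tikzpicture}[v/.style={circle,draw,thick,minimum size=7mm},>=stealth,thick]
\node[v] (1) at (0,0) {1};
\node[v] (2) at (2,0) {2};
\node[v] (4) at (4,0) {4};
\node[v] (3) at (3,1.4) {3};
\draw[->] (1)--(2);
\draw[->] (2)--(4);
\draw[<->] (2)--(3);
\draw[<->] (3)--(4);
\end{tikzpicture}
\caption{An ADMG encoding $X_1\indep X_3$ and $X_1\indep X_4\mid X_2$.}
\label{fig:run}
\end{figure}

\subsection{The Approach}

The original proof of (I) is an induction over heads, and it has three substantial ingredients. The first is the head--tail factorization of \citet{richardson09}, proved in full by \citet{er14}. The second is a calculation that converts MLL parameters into conditional local odds ratios. The third is the theorem that these odds ratios, together with lower-dimensional margins, parametrize a table. The proof of (III) also uses the ordered decomposability theorem of \citet{br02}.

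We need none of these. We compute each interaction $L$ in the margin formed by the ancestors of $L$, and use induction over ancestral sets. Two observations drive the induction. First, if two tables share certain margins and all the complementary interactions, then their difference is orthogonal to the difference of their logarithms, so the tables are equal. Second, a childless vertex occurs in only one factor of the natural factorization of an ancestral margin. Refitting the margin of the other vertices therefore preserves that factorization. The only outside results used are the inverse function theorem and the positivity of Kullback--Leibler divergence.

Section~\ref{sec:mll} contains the orthogonality argument, and Section~\ref{sec:admg} the graphical background. In Section~\ref{sec:ing} we prove (I), state (II) and discuss the sources of the ideas. Section~\ref{sec:vi} concerns (III). Three proofs are deferred to Section~\ref{sec:proofs}.

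\section{Log-Linear Parameters in Margins}\label{sec:mll}

Let $V$ be a finite set, and for $v\in V$ let $X_v$ take values in $\X_v=\{0,\dots,k_v-1\}$, where $k_v\ge2$. Put $\X_A=\prod_{v\in A}\X_v$ and $\X=\X_V$. \emph{All distributions are strictly positive}, and are identified with their mass functions. We write $p_A$ for a margin of $p$, with $p_\emptyset=1$, and $p_{v|N}=p_{N\cup\{v\}}/p_N$. The sets $A\setminus\{v\}$ and $A\setminus\{u,v\}$ are abbreviated to $A-v$ and $A-uv$, and so on.

Regard a function of $x_A$ as a function on $\X$, and give such functions the inner product $\langle f,g\rangle=\sum_x f(x)g(x)$. Let $\alpha_v$ be the operator that averages over $x_v$. The $\alpha_v$ are commuting orthogonal projections, so the operators
\[
\Pi_L=\prod_{v\in L}(1-\alpha_v)\prod_{v\notin L}\alpha_v,\qquad L\subseteq V,
\]
are mutually orthogonal projections that sum to the identity. Note that $\Pi_Lf=0$ if $f$ does not depend on $x_v$ for some $v\in L$, and also if $\sum_{x_v}f=0$ for some $v\notin L$.

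The range $E_L$ of $\Pi_L$ consists of the functions of $x_L$ that sum to zero in each argument. As scalar coordinates on $E_L$ we take the values at those $x_L$ with $x_v\le k_v-2$ for all $v\in L$.

\begin{definition}
For $L,M\subseteq V$ with $L\neq\emptyset$, put $\lambda_L^M(p)=\Pi_L\log p_M$. This is zero unless $L\subseteq M$, in which case it is the \emph{marginal log-linear parameter} with effect $L$ and margin $M$.
\end{definition}

These are the usual terms of the log-linear expansion of $p_M$ under sum-to-zero constraints.

\begin{lemma}\label{lem:unique}
Let $\emptyset\ne B\subseteq A$, and let $h$ and $w>0$ be functions of $x_A$. If $\sum_{x_v}h=0$ for all $v\in B$, and $\Pi_L(wh)=0$ whenever $B\subseteq L\subseteq A$, then $h=0$.

In particular, a distribution on $\X_A$ is determined by its margins on $A-v$ for $v\in B$, together with its parameters $\lambda_L^A$ for $B\subseteq L\subseteq A$.
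\end{lemma}

\begin{proof}
We have $\Pi_Lh=0$ unless $B\subseteq L\subseteq A$. Hence
\[
\sum_x wh^2=\sum_L\langle\Pi_Lh,\Pi_L(wh)\rangle=0.
\]
For two distributions $p$ and $q$, take $h=p-q$. By the mean value theorem, $\log p-\log q=wh$ for some $w>0$.
\end{proof}

\section{Mixed Graphs and Their Models}\label{sec:admg}

An ADMG $\G$ on $V$ has directed edges ($\to$) and bidirected edges ($\leftrightarrow$), and no directed cycle. Two vertices may be joined by an edge of each kind. We write $\pa(L)$ for the parents of vertices in $L$, and $\an(L)$ for their ancestors, including $L$ itself. A set $A$ is \emph{ancestral} if $\an(A)=A$.

\begin{definition}
Let $A$ be ancestral. The \emph{districts} of $A$ are the connected components of the graph formed by the bidirected edges within $A$. The \emph{family} of a district $D$ is $D\cup\pa(D)$; these sets are the families of $A$. We write $\barren(A)$ for the set of vertices of $A$ with no child in $A$.
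\end{definition}

Three facts about an ancestral set $A$ are immediate, and we use them freely.
\begin{itemize}
\item $\an(L)=A$ if and only if $\barren(A)\subseteq L\subseteq A$.
\item If $v\in\barren(A)$, then $A-v$ is ancestral. Moreover $v$ lies in exactly one family of $A$, that of its own district. We call this the \emph{family of $v$ in $A$}.
\item Each family of an ancestral subset of $A$ is contained in a family of $A$.
\end{itemize}

\begin{definition}
A non-empty set $H$ is a \emph{head} if none of its vertices is an ancestor of another, and $H$ lies in a single district $D$ of $\an(H)$. Its \emph{tail} is $T=(D\cup\pa(D))\setminus H$.
\end{definition}

Equivalently, a head is a set $\barren(A)$, with $A$ non-empty and ancestral, that lies in one district of $A$. The family of that district is then $H\cup T$.

\subsection{The Markov Property as a Factorization}

An interior vertex of a path is a \emph{collider} if both adjacent edges have an arrowhead at it, and a \emph{non-collider} otherwise. The path is \emph{open given $K$} if its colliders are in $\an(K)$ and its non-colliders are outside $K$. For disjoint $I$, $J$ and $K$, we say that $K$ \emph{m-separates} $I$ from $J$ if no path from $I$ to $J$ is open given $K$. A distribution is \emph{Markov} for $\G$, or obeys the global Markov property, if $X_I\indep X_J\mid X_K$ whenever this happens. The \emph{model} of $\G$ is the set of Markov distributions.

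\begin{definition}
For ancestral $A$, a distribution on $\X_A$ \emph{factorizes} if it is a product of positive functions, each depending only on the variables in one family of $A$.
\end{definition}

The next lemma is a form of the standard Markov criteria of \citet{richardson03}. A direct proof is in Section~\ref{pf:markov}.

\begin{lemma}\label{lem:markov}
A distribution $p$ is Markov if and only if $p_A$ factorizes for every ancestral set $A$.
\end{lemma}

\begin{lemma}\label{lem:local}
Suppose that $p_A$ factorizes, and let $v\in\barren(A)$ have family $M$ in $A$. If $M\subseteq N\subseteq A$, then $p_{v|A-v}=p_{v|N-v}$, and $\lambda_L^A=\lambda_L^N$ for every $L$ containing $v$.
\end{lemma}

\begin{proof}
We can write $p_A=f(x_M)\,g(x_{A-v})$, so both conditional distributions equal $f/\sum_{x_v}f$. Thus $\log p_A-\log p_N=\log p_{A-v}-\log p_{N-v}$, which does not depend on $x_v$.
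\end{proof}

\section{The Ingenuous Parameters}\label{sec:ing}

\begin{definition}
The \emph{ingenuous parameters} of $\G$ are the $\lambda_L^{H\cup T}$, where $H$ is a head with tail $T$ and $H\subseteq L\subseteq H\cup T$. Let $\Eff$ be the collection of effects $L$ that occur. The \emph{ancestral parameters} of $\G$ are
\[
\theta_L=\lambda_L^{\an(L)},\qquad\emptyset\ne L\subseteq V.
\]
\end{definition}

\begin{lemma}\label{lem:effects}
A non-empty set $L$ is in $\Eff$ if and only if it lies in a family of $\an(L)$. In that case its head is $H=\barren(\an(L))$, and the family is $H\cup T$.
\end{lemma}

\begin{proof}
If $H\subseteq L\subseteq H\cup T$, then $\an(L)=\an(H)$. So $H=\barren(\an(L))$, and $H\cup T$ is a family of $\an(L)$. Conversely, let $L$ lie in the family of a district $D$ of $\an(L)$. The set $\barren(\an(L))$ is contained in $L$ and does not meet $\pa(D)$. It therefore lies in $D$, and is a head with $H\cup T=D\cup\pa(D)$.
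\end{proof}

We first show that the ancestral parameters are coordinates on the saturated model.

\begin{lemma}\label{lem:coords}
For ancestral $A$, the margin $p_A$ and the parameters $(\theta_L:L\subseteq A)$ determine each other. The map $\theta$ is a diffeomorphism from the set of all distributions onto an open subset of $\prod_{L\neq\emptyset}E_L$.
\end{lemma}

\begin{proof}
Clearly $p_A$ determines these parameters. For the converse use induction on $|A|$, starting from $p_\emptyset=1$, and put $B=\barren(A)$. The margins $p_{A-v}$ for $v\in B$ are determined by induction, and $\lambda_L^A=\theta_L$ for $B\subseteq L\subseteq A$. So Lemma~\ref{lem:unique} determines $p_A$. In particular, $\theta$ is injective.

Now let $h$ be a tangent vector at $p$, with margins $h_A$, so that $h_\emptyset=0$. If the derivative of $\theta$ annihilates $h$, then $\Pi_L(h_A/p_A)=0$ whenever $\an(L)=A$. The same induction, with $w=1/p_A$ in Lemma~\ref{lem:unique}, gives $h_A=0$ for every ancestral $A$. Thus the derivative is injective. Both spaces have dimension $|\X|-1$, so the inverse function theorem completes the proof.
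\end{proof}

The next lemma is the key step.

\begin{lemma}\label{lem:fit}
Let $A$ be ancestral and $\emptyset\ne B\subseteq\barren(A)$. Let $r$ be a distribution on $\X_A$ such that $r_{A-v}$ factorizes for every $v\in B$. For $B\subseteq L\subseteq A$ choose $t_L\in E_L$, with $t_L=0$ unless $L$ lies in a family of $A$. Then some distribution $q$ on $\X_A$ factorizes and satisfies
\[
q_{A-v}=r_{A-v}\quad(v\in B),\qquad\lambda_L^A(q)=t_L\quad(B\subseteq L\subseteq A).
\]
If $t_L=\lambda_L^A(r)$ for all these $L$, then $r$ itself factorizes.
\end{lemma}

\begin{proof}
Let $\mathcal Q$ be the set of distributions on $\X_A$ that factorize and have the prescribed parameters $t_L$. It contains the distribution proportional to $\exp(\sum_Lt_L)$. It is closed in the open simplex, being defined by linear equations in $\log q$. The function $\ell(q)=\sum_{x_A}r\log q$ tends to $-\infty$ at the boundary of the simplex, so it has a maximizer $q$ in $\mathcal Q$.

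For $v\in B$, consider the distribution
\[
q'=q_{v|A-v}\;r_{A-v}.
\]
By Lemma~\ref{lem:local}, the first factor depends only on the family of $v$. The second factorizes by assumption, so $q'$ factorizes. Since $q'/q$ does not depend on $x_v$, the prescribed parameters are unchanged. Hence $q'\in\mathcal Q$, and
\[
0\ \ge\ \ell(q')-\ell(q)=\sum_{x_{A-v}}r_{A-v}\log\frac{r_{A-v}}{q_{A-v}}.
\]
The right side is a Kullback--Leibler divergence, so $q_{A-v}=r_{A-v}$. In the situation of the last sentence of the lemma, $q=r$ by Lemma~\ref{lem:unique}.
\end{proof}

We can now prove (I).

\begin{theorem}\label{thm:main}
A distribution is Markov for $\G$ if and only if $\theta_L=0$ for every non-empty $L\notin\Eff$. When this holds, the $\theta_L$ with $L\in\Eff$ are its ingenuous parameters.

Consequently the model is a smooth submanifold of the simplex, and the ingenuous parameters map it diffeomorphically onto an open subset of $\prod_{L\in\Eff}E_L$.
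\end{theorem}

\begin{proof}
Let $p$ be Markov and $L\ne\emptyset$. Choose $v\in\barren(\an(L))\subseteq L$, and let $M$ be its family in $\an(L)$. Lemmas~\ref{lem:markov} and~\ref{lem:local} give $\theta_L=\lambda_L^M$. By Lemma~\ref{lem:effects}, this is the ingenuous parameter if $L\in\Eff$. Otherwise $L\not\subseteq M$, and it is zero.

Conversely, suppose that $\theta_L(p)=0$ for all $L\notin\Eff$. Let $A\neq\emptyset$ be ancestral, put $B=\barren(A)$, and assume by induction that $p_{A-v}$ factorizes for each $v\in B$. For $B\subseteq L\subseteq A$ we have $\lambda_L^A=\theta_L$, which by Lemma~\ref{lem:effects} vanishes unless $L$ lies in a family of $A$. So $p_A$ factorizes by Lemma~\ref{lem:fit}, and $p$ is Markov by Lemma~\ref{lem:markov}.

The model is therefore the preimage of a coordinate subspace under the diffeomorphism of Lemma~\ref{lem:coords}, which gives the last assertion.
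\end{proof}

\begin{example}
For the graph in Figure~\ref{fig:run}, the non-empty ancestral sets are as follows.
\begin{center}
\begin{tabular}{r|l|l}
$A$&families of $A$&effects $L$ with $\an(L)=A$\\\hline
1&1&1\\
3&3&3\\
12&1, 12&2, 12\\
13&1, 3&\textbf{13}\\
123&1, 123&23, 123\\
124&1, 12, 24&4, 24, \textbf{14}, \textbf{124}\\
1234&1, 1234&34, 134, 234, 1234
\end{tabular}
\end{center}
The bold effects lie in no family of their row. So the model is defined by $\lambda_{13}^{13}=\lambda_{14}^{124}=\lambda_{124}^{124}=0$, and is parametrized by the other twelve effects.
\end{example}

\subsection{Constraints from a Completion}

The constraints in Theorem~\ref{thm:main} are functionally independent, since they are coordinates. Evans and Richardson obtain their list of constraints from an auxiliary graph. A \emph{head-preserving completion} of $\G$ is an ADMG $\bar\G$ on $V$ that contains $\G$, has an edge between every two vertices, and has every head of $\G$ among its heads. The following is (II).

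\begin{theorem}\label{thm:completion}
Let $\bar\G$ be a head-preserving completion of $\G$. Its ingenuous parameters are its ancestral parameters $\bar\theta_L$, for $\emptyset\ne L\subseteq V$. A distribution is Markov for $\G$ if and only if $\bar\theta_L=0$ for every $L\notin\Eff$. When this holds, the remaining $\bar\theta_L$ are the ingenuous parameters of $\G$.
\end{theorem}

Here $\Eff$ still refers to $\G$. The proof is in Section~\ref{pf:completion}.

\subsection{Earlier Work}

The parametrization and the statements (I)--(III) are due to \citet{er13}. They already use margins that are ancestral in a completion, and Lemma~\ref{lem:local} is a version of their Lemma 2.9. For purely bidirected graphs we have $\an(L)=L$, and Theorem~\ref{thm:main} becomes the description by disconnected sets in \citet{lupparelli09}, which builds on \citet{kauermann97}. The sets in $\Eff$ are the parametrizing sets of \citet{hu20}, also studied by \citet{andrews22}. Factorizations of ancestral margins related to Lemma~\ref{lem:markov} appear in \citet{er14} and \citet{forre17}.

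The analytic tools are classical. Lemma~\ref{lem:unique} is the uniqueness part of the mixed parametrization of an exponential family \citep{bn78}. Lemma~\ref{lem:coords} is a special case of Theorem 2 of \citet{br02}, whose proof also proceeds margin by margin; see \citet{rudas23} for a survey and \citet{evans15} for extensions. The map $q\mapsto q'$ is a step of iterative proportional fitting \citep{deming40,csiszar75}, and the likelihood argument is familiar from undirected models \citep{lauritzen96}.

What we add is the observation that this step, taken at a childless vertex, preserves the factorization of an ancestral margin. This gives the harder implication in Theorem~\ref{thm:main} directly. It also avoids the partition of vertex sets into heads and the M\"obius expansion through which \citet{er14} prove that the model is smooth.

\section{When the Parameters Are Variation Independent}\label{sec:vi}

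\begin{definition}
The ingenuous parameters are \emph{variation independent} if their range over the model is the Cartesian product of the ranges of their scalar coordinates.
\end{definition}

\begin{theorem}\label{thm:vi}
The ingenuous parameters are variation independent if and only if every head has at most two vertices. In that case their range is the whole of $\prod_{L\in\Eff}E_L$.
\end{theorem}

This is (III), and it is proved in Section~\ref{pf:vi}. For sufficiency, Lemma~\ref{lem:fit} builds the distribution one ancestral set at a time, once a table $r$ with the right margins has been found. For necessity we use the idea of \citet{er13} that two strong dependences can rule out an independence. Their argument is written out for binary variables, and first locates two overlapping heads of size two. By using products of signs we avoid that step and cover all state spaces at once.

\begin{example}
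The heads in Figure~\ref{fig:run} are $1$, $2$, $3$, $4$, $23$ and $34$. Any values of the twelve ingenuous effects therefore belong to exactly one Markov distribution. This fails for $1\leftrightarrow2\leftrightarrow3$, where $123$ is a head.
\end{example}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:markov}}\label{pf:markov}

Let $p$ be Markov, let $A$ be ancestral, and let $v\in\barren(A)$ have district $D$ and family $M$. We claim that $M-v$ m-separates $v$ from $A\setminus M$. Suppose that there is an open path. Each vertex on it is an ancestor of an endpoint or of a collider, so the path lies in $A$. Its first edge therefore has an arrowhead at $v$. Let $u$ be its first vertex outside $M$. The vertices between $v$ and $u$ lie in $M-v$, so they are colliders. Thus the path begins
\[
v\leftrightarrow\cdots\leftrightarrow d\leftarrow u\qquad\text{or}\qquad v\leftrightarrow\cdots\leftrightarrow d\leftrightarrow u,
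\]
possibly with $d=v$. Then $d\in D$ and $u\in M$, a contradiction. Hence $p_A=p_{v|M-v}\,p_{A-v}$, and $p_A$ factorizes by induction.

Conversely, suppose that all ancestral margins factorize, and that $K$ m-separates $I$ from $J$. Put $A=\an(I\cup J\cup K)$. A \emph{walk} is like a path but may repeat vertices, and each occurrence of a vertex is classified separately. Call a walk in $A$ \emph{good} if every occurrence on it of a vertex of $K$ is a collider. Let $R\subseteq A\setminus K$ be the set of vertices reached from $I$ by good walks, so that $I\subseteq R$.

Any two vertices of a family are joined by a walk whose interior consists of colliders. So a family of $A$ that meets $R$ lies in $R\cup K$, and
\[
p_A=f(x_{R\cup K})\,g(x_{A\setminus R}).
\]
This gives $X_I\indep X_J\mid X_K$, provided that $R$ does not meet $J$.

If it does, take a good walk from $I$ to $J$ with the fewest colliders and, subject to that, the fewest edges. A collider outside $\an(K)$ would have a directed path to $I$ or $J$ avoiding $K$. Substituting this path for the corresponding end of the walk would reduce the number of colliders. So all colliders are in $\an(K)$.

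If a vertex $y$ occurred twice, we could delete the stretch between the two occurrences and obtain a shorter good walk. The number of colliders would not increase. Indeed, if the merged occurrence is a collider and neither original one was, then the deleted stretch has the form $y\to\cdots\leftarrow y$ and contains a collider. So no vertex is repeated, and the walk is a path that is open given $K$. This is a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:completion}}\label{pf:completion}

Graphical terms refer to $\G$ unless $\bar\G$ is mentioned. Throughout, $A\ne\emptyset$ is ancestral in $\bar\G$, and hence in $\G$, and $B=\barren_{\bar\G}(A)\subseteq\barren(A)$.

If $v\in B$, then every other $u\in A$ satisfies $u\to v$ or $u\leftrightarrow v$ in $\bar\G$. So $A$ is the family of $v$ in $\bar\G$, and Lemma~\ref{lem:effects} for $\bar\G$ gives the first assertion.

The preservation of heads is used only through the following fact:
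\begin{equation}\label{eq:key}
\text{if a district $D$ of $A$ contains $B$, then $D\subseteq\an(B)$.}
\end{equation}
To see this, note that $H=\barren(\an(D))$ satisfies $B\subseteq H\subseteq D$. It is therefore a head of $\G$, and so of $\bar\G$. In $\bar\G$ every vertex of $H$ is an ancestor of a vertex of $B$, which forces $H=B$.

Let $p$ be Markov. Given $L$, take $A=\an_{\bar\G}(L)$, and let $M$ be the family in $A$ of some $v\in B\subseteq L$. By Lemma~\ref{lem:local}, $\bar\theta_L=\lambda_L^M$. If $L\not\subseteq M$, this is zero. Also $L$ then lies in no family of $A$, so $L\notin\Eff$ and $\theta_L=0$. If $L\subseteq M$, then $B$ lies in the district of $v$. By \eqref{eq:key} we have $M\subseteq\an(L)\subseteq A$, and Lemma~\ref{lem:local} gives $\bar\theta_L=\theta_L$. Thus $\bar\theta=\theta$ on the model, and Theorem~\ref{thm:main} applies.

Conversely, suppose that $\bar\theta_L(p)=0$ for all $L\notin\Eff$. We show by induction on $|A|$ that $p_S$ factorizes for every ancestral $S\subseteq A$; the case $A=V$ then finishes the proof. For $B\subseteq L\subseteq A$ we have $\lambda_L^A=\bar\theta_L$, which vanishes unless $L$ lies in a family of $\an(L)$, and hence of $A$. So $p_A$ factorizes by Lemma~\ref{lem:fit}.

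Suppose that $S\subsetneq A$ is a maximal ancestral set for which $p_S$ does not factorize. Then $B\subseteq S$, by induction. Choose $w\in A\setminus S$ with all its parents in $S$. The set $S'=S\cup\{w\}$ is ancestral, $w\in\barren(S')$, and $p_{S'}$ factorizes. Since $w\notin\an(B)$, it follows from \eqref{eq:key} that some $v\in B$ is in a different district of $A$ from $w$. The family $M$ of $v$ in $S'$ therefore omits $w$, and is a family of $S$. Lemma~\ref{lem:local}, applied in $S'$, gives $p_S=p_{v|M-v}\,p_{S-v}$. But $p_{S-v}$ factorizes by induction, so $p_S$ does too, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:vi}}\label{pf:vi}

\emph{Sufficiency.} Suppose that all heads have at most two vertices. Choose any $t_L\in E_L$ for $L\in\Eff$, and put $t_L=0$ otherwise. We construct, for each ancestral $A$, a distribution on $\X_A$ that factorizes and has $\theta_L=t_L$ for all non-empty $L\subseteq A$. By Theorem~\ref{thm:main}, the case $A=V$ is what is required.

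Assume that this has been done for the proper ancestral subsets $S$ of $A\neq\emptyset$. By Lemma~\ref{lem:coords} the resulting distributions are consistent under marginalization, so we may denote them by $p_S$. Put $B=\barren(A)$. By Lemma~\ref{lem:fit}, it is enough to find a distribution $r$ on $\X_A$ with $r_{A-v}=p_{A-v}$ for all $v\in B$.

If $B=\{v\}$, take $r=p_{A-v}/k_v$. Otherwise choose distinct $u,v\in B$, in different districts of $A$ if possible, and take
\[
r=\frac{p_{A-u}\;p_{A-v}}{p_{A-uv}}.
\]
This has the required margins on $A-u$ and $A-v$. If $B$ has a third vertex $w$, then $B$ is not a head, so $u$ and $v$ do lie in different districts. By symmetry we may assume that $w$ is not in the district of $v$. The family of $v$ in $A$ then omits both $u$ and $w$. Lemma~\ref{lem:local}, applied in $A-u$ and in $A-w$, gives
\[
p_{v|A-uv}=p_{v|A-uvw}=p_{v|A-vw}.
\]
Hence $r=p_{A-v}\,p_{v|A-vw}$, and summing over $x_w$ gives $r_{A-w}=p_{A-w}$.

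\medskip
\emph{Necessity.} Let $H$ be a head with at least three vertices, and put $A=\an(H)$. Take a minimal tree of bidirected edges in $A$ that contains $H$, and let $C$ be its vertex set. All its leaves are in $H$. Let $a$ and $c$ be two leaves, and let $b$ be a third vertex of $H$. Then $C-a$ and $C-c$ are each connected by bidirected edges, and both contain $b$.

Put $s_v=1$ if $x_v=0$ and $s_v=-1$ otherwise, and write $s_K=\prod_{v\in K}s_v$. Let $\mu$ be a product distribution under which each $s_v$ has mean zero, and define
\[
p'=\mu\,\bigl(1+\tfrac23s_{C-a}\bigr),\qquad p''=\mu\,\bigl(1+\tfrac23s_{C-c}\bigr).
\]
The margin of $p'$ on a set $N$ is $\mu_N(1+\frac23s_{C-a})$ if $C-a\subseteq N$, and is $\mu_N$ otherwise. So all ancestral margins of $p'$ factorize, and $p'$ is Markov. The same holds for $p''$. Both distributions agree with $\mu$ on the ancestral sets $A-b$ and $A-ac$.

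Suppose that the parameters are variation independent. By Theorem~\ref{thm:main} there is then a distribution $p$ with $\theta_L(p)=\theta_L(p')$ for $L\subseteq A-a$, and $\theta_L(p)=\theta_L(p'')$ for all other $L$. The two prescriptions coincide on subsets of $A-b$ and of $A-ac$, so Lemma~\ref{lem:coords} gives
\[
p_{A-a}=p'_{A-a},\qquad p_{A-c}=p''_{A-c},\qquad p_{A-b}=\mu_{A-b}.
\]
Under $p$, therefore, $s_{C-a}$ and $s_{C-c}$ have mean $2/3$, while their product $s_as_c$ has mean zero. The non-negative function $(1-s_{C-a})(1-s_{C-c})$ then has mean $-1/3$, which is impossible. \qed

\end{document}
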